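# Certified OT Scores: Label-Free Learning and Error Bounds for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The OT score is the margin of a target sample in a semi-discrete optimal transport (OT) alignment. It has been proposed as a label-free proxy for accuracy in source-free domain adaptation. We prove that it yields a guarantee when the target classes are log-concave, and that an alignment with a strong guarantee can be found efficiently.

First, the fraction of samples whose pairwise scores leave a window bounds the target error, up to the names of the classes. The bound does not depend on the dimension, the number of classes or their covariances. Second, suppose that some linear classifier has margin loss $L$ below a dimension-free threshold. For fixed margin and minimum class weight, a polynomial-time algorithm that sees no labels finds an alignment with error at most $L+\varepsilon$ and certifies this bound. Under approximate neural collapse in an unknown metric, the running time is also polynomial in the number of classes. This extends the affine-invariant clustering theorem of Brubaker and Vempala from Gaussians to all log-concave distributions.

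## 1 Introduction

In source-free unsupervised domain adaptation, a model is adapted using unlabeled target data and a summary of the source, such as its class prototypes. The missing labels cause two difficulties. Training relies on pseudo-labels that may be wrong, and nobody can check afterwards whether it worked.

Zhang, Liu and Cloninger (2025) approach both difficulties through semi-discrete OT. They show that alignment preserves labels when the classes have small diameters compared with the distances between them. They also introduce the OT score and observe experimentally that its mean tracks target accuracy. Their results do not bound the true error by a quantity observable without labels. Nor do they cover shifts that stretch the classes until Euclidean alignment fails, even though a hyperplane still separates them.

For Gaussian classes, stretching can be overcome.

**Theorem 1 (Informal, Brubaker and Vempala, 2008).** *Consider a mixture of $K$ Gaussians with weights at least $p$. Suppose that in every direction of some $(K-1)$-dimensional subspace, the within-class variance is at most a $\operatorname{poly}(p)$ fraction of the total variance. Then the mixture can be clustered in polynomial time.*

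Learned features have no reason to be Gaussian. We assume only that each class is log-concave, and ask:

**Question: Can unlabeled OT scores prove that an alignment is correct? If an alignment with a good margin exists, can one be found without labels in polynomial time?**

The answer to both is yes. A log-concave class cannot lie on both sides of a decision boundary without producing low scores near it. The main obstacle is that searching for a boundary with few low scores is a nonconvex problem. We give a dimension-free sum-of-squares proof of the geometric fact, so that it also applies to a semidefinite relaxation of the search.

**Contributions:**

- We bound the target error by an unlabeled statistic of the pairwise OT scores, with an explicit constant (Theorem 2).
- We attain and certify the supervised margin bound without labels, in time polynomial in the dimension (Theorem 3).
- We extend Theorem 1 to arbitrary log-concave classes, with a separation requirement independent of the dimension (Theorem 4).
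- We show that the source is then needed only to name the classes, for which a condition on class means suffices (Corollary 7).

Earlier work is discussed in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbf e_k$ for the standard basis of $\mathbb R^K$. The constants $C,c>0$ are universal. The constants $A,a>0$ depend only on the parameters $p,\gamma$ defined below. All four may change from line to line. Running time counts samples and arithmetic operations.

## 2 Optimal Transport and Domain Adaptation

### 2.1 Domain Adaptation

Let $(X,Y)\in\mathbb R^d\times[K]$ be a target feature and its hidden label, with $K\ge2$. Throughout, we assume:

> The law $\nu_i$ of $X$ given $Y=i$ has a log-concave density, and $p_i:=\mathbb P(Y=i)\ge p$.

In particular $K\le1/p$. The learner knows $K$ and $p$ and receives independent samples from $\nu=\sum_ip_i\nu_i$. The proportions, means, covariances and shapes of the classes are unknown. The assumption is preserved when each class undergoes its own invertible affine shift.

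Unlabeled data cannot reveal the names of the classes. We therefore measure a classifier by
$$\operatorname{err}(h)=\min_\pi\mathbb P\big(h(X)\ne\pi(Y)\big),$$
where $\pi$ ranges over permutations of $[K]$. Section 5.1 uses the source to recover the permutation.

### 2.2 Semi-discrete Optimal Transport

Quadratic OT onto prototypes $f_1,\dots,f_K$ sends $x$ to the prototype minimizing $\|x-f_k\|^2-w_k$, for suitable dual weights $w_k$ (Peyré and Cuturi, 2019). Equivalently, it assigns the label
$$h_z(x)=\arg\max_kz_k(x),\qquad z_k(x)=2\langle x,f_k\rangle-\|f_k\|^2+w_k,$$
with ties broken by index. Every affine map $z:\mathbb R^d\to\mathbb R^K$ has this form, so we call any such map an *alignment*.

The differences $z_k-z_j$ are the *pairwise scores*. The *OT score* of $x$ with label $y$ is
$$g_z(x,y)=\min_{j\ne y}\big(z_y(x)-z_j(x)\big).$$
This is the score of Zhang et al. for the quadratic cost. The value $g_z(X,h_z(X))$ is observable, whereas $g_z(X,Y)$ is not.

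## 3 Theoretical Analysis

All proofs are in Appendix B.

### 3.1 Certifying a Given Alignment

Fix an alignment $z$, a ratio $\theta\in(0,1)$ and scales $b_{kj}>0$. Define
$$S_k=\{x:\ \theta b_{kj}<z_k(x)-z_j(x)<b_{kj}\ \text{ for all }j\ne k\},\qquad \eta=1-\sum_k\nu(S_k).$$
Thus $\eta$ is the fraction of samples with a pairwise score outside its window.

**Theorem 2.** *There is a map $\pi:[K]\to[K]$ with $\mathbb P(h_z(X)\ne\pi(Y))\le\eta/\theta$. If $\nu(h_z=k)>\eta/\theta$ for every $k$, then $\pi$ is a permutation, and*
$$\operatorname{err}(h_z)\le\eta/\theta .$$

The bound and the side condition involve only probabilities of observable events. They can be estimated on held-out unlabeled data with a sample size independent of $d$. The first assertion is sharp within a factor of two, as two identical uniform classes on an interval show.

**Remark (Why pairwise windows are needed).** Take four labels $(s,t)\in\{\pm1\}^2$ and $z_{(s,t)}(x)=sMx_1+tx_2$, with $M$ large. If class $(s,t)$ is concentrated near the point $(s,t)$, the error is nearly zero. If its first coordinate is instead uniform on $[-1,1]$, the error is nearly $1/2$. In both cases the observed score $2\min(M|x_1|,|x_2|)$ is concentrated near $2$. So the mean OT score alone is not a certificate.

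### 3.2 Finding a Certified Alignment

For $\gamma\in(0,1]$, the best margin loss available to a supervised learner is
$$L_\gamma=\inf\big\{\mathbb P(g_z(X,Y)<\gamma):\ z\text{ affine},\ \mathbb Ez_k(X)^2\le1\text{ for all }k\big\}.$$
It is invariant under invertible affine changes of the features. Our main result reaches this benchmark without labels.

**Theorem 3.** *For every $K,p,\gamma$ there are constants $\eta_0>0$ and $N$, independent of $d$, and an algorithm with the following properties. Given $\varepsilon\in(0,1/2)$ and unlabeled samples, it runs in time $O((d/\varepsilon)^N)$ and outputs an alignment $z$ and a number $B$. With probability at least $1-\varepsilon$:*

1. *$\operatorname{err}(h_z)\le B$, whatever the value of $L_\gamma$;*
2. *if $L_\gamma\le\eta_0$, then $B\le L_\gamma+\varepsilon$.*

**Remark (A threshold is necessary).** Let $X$ be uniform on $[-1,1]$. If $Y$ is the sign of $X$, then $L_\gamma\le\gamma/(2\sqrt3)$. If $Y$ is an independent fair coin, every classifier has error $1/2$. The unlabeled data are the same, so a valid certificate must report $B\ge1/2$ in both cases. Hence $\eta_0$ cannot exceed $\gamma$.

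The exponent $N$ becomes universal under approximate neural collapse. We measure collapse in an affine-invariant way, by the loss of the best linear probe:
$$\delta=\min_{z\text{ affine}}\mathbb E\|z(X)-\mathbf e_Y\|^2 .$$

**Theorem 4.** *There is an algorithm that uses only unlabeled samples, runs in time $(d/(p\varepsilon))^{C}$, and outputs $z$ and $B$ such that the following holds with probability at least $1-\varepsilon$. We have $\operatorname{err}(h_z)\le B$, and if $\delta\le cp^{17}$, then*
$$B\le CK\exp\big(-c\sqrt{p/\delta}\big)+\varepsilon .$$

The power of $p$ has not been optimized.

To compare with Theorem 1, let $\phi$ be the variance fraction appearing there. The centered linear functions in the given subspace and the centered functions of $Y$ form two $(K-1)$-dimensional subspaces of $L^2$. Their principal angles satisfy $\sin^2\le\phi$, so $\delta\le\phi$.

**Remark (Two classes).** Consider two balanced log-concave classes. Suppose that in some unknown direction their means differ by $\Delta$ times the larger of their standard deviations in that direction. Then $\delta\le2/\Delta^2$. Once $\Delta$ exceeds a universal constant, Theorem 4 gives error $Ce^{-c\Delta}+\varepsilon$ in polynomial time, however the classes behave in other directions. Two shifted Laplace laws show that this rate is optimal up to the constants, even with labels.

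## 4 Certified Score Computation

We first center and whiten using samples, so that
$$\tfrac12I\preceq\mathbb E\,(X,1)(X,1)^\top\preceq2I. \tag{1}$$
Write $z(x)=Wx+\beta$. Let $\mathcal Z$ be the convex set of alignments for which every row of $(W,\beta)$ has squared norm at most $2$. It contains every alignment in the definition of $L_\gamma$, and its members satisfy $\mathbb Ez_k^2\le4$.

Our variables are $\omega=(W,\beta,U)$, with an auxiliary matrix $U\in\mathbb R^{K\times K}$. Put $R=4/p^2$.

**Definition.** A *pseudo-expectation* of degree $2D$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $\omega$ of degree at most $2D$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}P^2\ge0,\qquad\tilde{\mathbb E}\big[(R-\|\omega\|^2)P^2\big]\ge0$$
whenever the degrees allow.

These are semidefinite constraints. They imply the Cauchy–Schwarz inequality for $\tilde{\mathbb E}$.

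We replace the hard assignment by a polynomial map $F:\mathbb R^K\to\mathbb R^K$. Inside expectations, $z$ and $z'$ denote $z(X)$ and $z(X')$ for independent copies $X,X'$. The key step is the following lemma.

**Lemma 5.** *Let $\mu$ be log-concave with covariance $\Sigma$, and let $D\ge\max(2,\deg F)$. Every pseudo-expectation of degree $2D$ satisfies*
$$\tilde{\mathbb E}\,\mathbb E_{\mu\otimes\mu}\langle z-z',F(z)-F(z')\rangle\le2\sqrt2\,R\,\|\Sigma\|_{\rm op}\Big(\tilde{\mathbb E}\,\mathbb E_\mu\|\nabla F(z)\|^2\Big)^{1/2}.$$

When $F$ approximates the OT map, its Jacobian is concentrated where the OT score is small. The left side measures how much the assignment splits $\mu$.

Now fix $F$, a polynomial $r:\mathbb R^{2K}\to\mathbb R$, and $\lambda,\xi\in(0,1]$. Set $D=2\max(\deg F,\deg r)+2$ and $\varphi=UF(z)$. We look for a pseudo-expectation of degree $2D$ with
$$\tilde{\mathbb E}\,\mathbb E_\nu\|\nabla F(z)\|^2\le\xi^2, \tag{C1}$$
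$$\tilde{\mathbb E}\,\mathbb E_{\nu\otimes\nu}\Big(\langle z-z',F(z)-F(z')\rangle-\lambda\|F(z)-F(z')\|^2-r(z,z')^2\Big)^2\le\xi^2, \tag{C2}$$
$$\tilde{\mathbb E}\,\big\|\mathbb E_\nu\varphi\varphi^\top-I\big\|^2\le\xi^2. \tag{C3}$$

Constraint (C1) says that low scores are rare. Constraint (C2) encodes the monotonicity of a transport map, with $r^2$ as slack. Constraint (C3) forces all $K$ labels to be used, without prescribing their proportions.

**Proposition 6.** *Assume (1) and $\xi\le c\lambda p^7$. Suppose that some point $\omega$ with $\|\omega\|^2\le R$ satisfies (C1)–(C3) with $\xi/2$ in place of $\xi$. Then from unlabeled samples one can compute, with probability at least $1-\varepsilon$, a classifier $h$ with*
$$\operatorname{err}(h)\le Cp^{-6}\xi/\lambda .$$
*The time is $(dD/(p\xi))^{O(D)}$ times a polynomial in $1/\varepsilon$ and the coefficients of $F$ and $r$.*

**Algorithm 1 (Certified alignment).**

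1. Center and whiten the features.
2. Solve the empirical version of (C1)–(C3).
3. Cluster in the distance $(\tilde{\mathbb E}\|\varphi(x)-\varphi(x')\|^2)^{1/2}$ to obtain pseudo-labels.
4. For logarithmically many rounds, fit an alignment to the pseudo-labels with a convex loss, and relabel.
5. On fresh samples, compute $B$ from the OT scores. If any step fails or exceeds its time limit, return $B=1$.

Theorem 3 uses a polynomial approximation of a smoothed OT map, with the hinge loss in step 4. Theorem 4 uses the cubic $F_k(z)=3z_k^2-2z_k^3$, with least squares.

## 5 Applications

### 5.1 Label-Preserving Adaptation

Let $\mathsf c(x,k)$ be any cost supplied by the source, such as distance to a prototype. Suppose $\mathbb E\,\mathsf c(X,k)^2\le\sigma^2$ for all $k$, and set $\mathsf C_{ik}=\mathbb E[\mathsf c(X,k)\mid Y=i]$.

**Corollary 7.** *Suppose that $\sum_i\mathsf C_{i\pi(i)}\ge\sum_i\mathsf C_{ii}+\alpha$ for every permutation $\pi\ne\mathrm{id}$. Let $\operatorname{err}(h)\le B\le p/2$, with $2K\sigma\sqrt{2B}<\alpha p$. Rename the cells of $h$ by the optimal assignment for the matrix $\mathbb E[\mathsf c(X,k)\mid h(X)=j]$. Then the renamed classifier satisfies $\mathbb P(h(X)\ne Y)\le B$.*

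For the quadratic cost and class means $m_i$, a positive $\alpha$ exists exactly when
$$\sum_i\|m_i-f_i\|^2<\sum_i\|m_i-f_{\pi(i)}\|^2\qquad\text{for all }\pi\ne\mathrm{id}.$$
No class diameter appears. By cyclical monotonicity, the non-strict version is necessary for ordinary OT to preserve labels.

The condition is far from sufficient for ordinary OT. Take two balanced planar Gaussians whose means equal the prototypes $\pm(1,0)$. Make them very long along $(1,1)$ and very thin along $(1,-1)$. Ordinary OT has error close to $1/2$, while Theorem 4 applies and gives error close to zero.

### 5.2 Model Comparison

Let $(z,B)$ be the output of Algorithm 1, and let $h'$ be any classifier, linear or not. By the triangle inequality,
$$\Big|\operatorname{err}(h')-\min_\pi\nu(h'\ne\pi\circ h_z)\Big|\le B .$$
One run therefore evaluates every candidate model to within $B$. The cell masses of $h_z$ likewise give the class proportions, up to order, to within $B$ in total variation. This addresses the uncertainty in class proportions raised by Zhang et al.

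## 6 Conclusion and Future Work

For log-concave classes with small margin loss, labels are needed neither to find an accurate linear classifier nor to verify it. The source serves only to name the classes.

The results have limits. Log-concavity is assumed and is not tested. The exponent in Theorem 3 comes from a qualitative approximation argument. The semidefinite programs are large, and we make no claim about their practical performance. Finally, $L_\gamma$ normalizes scores over the whole mixture, whereas Theorem 2 allows a separate scale for each pair of classes. An efficient search in that generality remains open.

## Appendix A: Related Works

**Label-free guarantees:** Target accuracy cannot be identified without assumptions (Garg et al., 2022). Balasubramanian et al. (2011) estimate risk from unlabeled margins, assuming Gaussian margins and known class proportions. Wei et al. (2021) use expansion of the classes to show that minimizers of a consistency objective are accurate, without giving an efficient way to find them. Theorem 2 shares their isoperimetric viewpoint and derives it from the inequality of Nazarov et al. (2002). Frei et al. (2022) analyze self-training for two rotationally symmetric classes from a good initial classifier. Rakotomamonjy et al. (2020) match classes under cyclical monotonicity, as we do in Corollary 7.

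**Clustering mixtures:** Kannan et al. (2005) and Achlioptas and McSherry (2005) treat log-concave mixtures whose separation exceeds the largest standard deviation in any direction. Kothari et al. (2018) also work in a known metric. The affine-invariant guarantees we know require one of the following:

- Gaussian components (Brubaker and Vempala, 2008);
- certifiable anti-concentration (Bakshi et al., 2020, 2024);
- an affine image of a symmetric product distribution with a band removed (Cao and Vempala, 2023).

Boedihardjo and Xie (2026) separate two log-concave measures using their means and covariances, which our learner does not know. To our knowledge, Theorems 3 and 4 are new already for two balanced classes. The statistical query lower bounds of Diakonikolas et al. (2017) for parallel Gaussian layers suggest that the exponent in Theorem 3 must grow with $K$.

**Techniques:** Turning a quadratic functional inequality into a sum-of-squares proof is an idea of Kothari et al. (2018), who use the Poincaré inequality. We use Fathi's (2019) Stein kernel instead, and so need no bound on the Kannan–Lovász–Simonovits constant. The Hessian estimate in Lemma 8 and its proof are not ours. To the best of our recollection, the unweighted case is due to Chen and Klartag (2026) and the weighted case to Letwin (2026). We include the full proof, so nothing depends on those preprints. Our rounding uses the near-orthogonal cluster geometry familiar from spectral clustering (Schiebinger et al., 2015).

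## Appendix B: Proofs

We use standard facts about log-concavity. It is preserved by affine maps, convolution and restriction to convex sets. A real log-concave variable $Z\not\equiv0$ has a log-concave distribution function, and Borell's lemma gives
$$\mathbb P(|Z|\ge t\|Z\|_{L^2})\le2e^{-ct},\qquad\|Z\|_{L^q}\le Cq\|Z\|_{L^2}. \tag{2}$$

Since $\nu_i\le\nu/p$, every affine $u$ satisfies $\mathbb Eu^4\le(C/p)(\mathbb Eu^2)^2$. By Chebyshev's inequality, polynomially many samples therefore suffice for (1). Under (1),
$$\|\operatorname{Cov}\nu_i\|_{\rm op}\le2/p,\qquad\mathbb E\exp(a\|z(X)\|)\le A\quad\text{for all }z\in\mathcal Z. \tag{3}$$
Each estimation step uses fresh samples, enough to make the total failure probability at most $\varepsilon$.

### B.1 Proof of Theorem 2

We use the following result of Nazarov et al. (2002). Let $\mu$ be a log-concave probability measure on a convex body $\Omega$, and let $E\subset\Omega$ be closed. Let $E_\theta$ be the set of $x\in E$ such that $|E\cap J|\ge\theta|J|$ for every segment $J\subset\Omega$ containing $x$. Then
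$$\mu(E_\theta)\le\mu(E)^{1/(1-\theta)}.$$

Suppose $h_z(x)\ne k$. For some $j\ne k$, the function $u=z_k-z_j$ satisfies $u(x)\le0$. Let $J\ni x$ be a segment meeting $S_k$, and put $s=\sup_{J\cap S_k}u\le b_{kj}$. Then $u(J)\supset[0,s)$ and $u(J\cap S_k)\subset(\theta b_{kj},s]$. Since $u$ is affine, $|J\cap S_k|\le(1-\theta)|J|$.

Fix a class $i$, and put $a_k=\nu_i(h_z=k)$ and $q_k=\nu_i(S_k)$. Apply the result to $\nu_i$ conditioned on a ball $\Omega$, with $E=\Omega\setminus S_k$, and let the radius tend to infinity. This gives $1-a_k\le(1-q_k)^{1/(1-\theta)}$. Hence
$$a_k-q_k\ge(1-a_k)^{1-\theta}-(1-a_k)\ge\theta a_k(1-a_k).$$
Summing over $k$,
$$1-\sum_kq_k\ge\theta\Big(1-\sum_ka_k^2\Big)\ge\theta\big(1-\max_ka_k\big).$$
Let $\pi(i)$ be a maximizing index. Averaging over $i$ with weights $p_i$ proves the first assertion.

If $k$ is not in the range of $\pi$, every point of the cell $\{h_z=k\}$ is an error. That cell then has mass at most $\eta/\theta$, which proves the second assertion. ∎

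### B.2 Proof of Lemma 5

Call $\mu$ *regular* if it has density $e^{-V}$ on a bounded open convex set, where $V$ is convex and smooth with bounded derivatives of all orders. For centered regular $\mu$, there is a smooth convex $\psi:\mathbb R^d\to\mathbb R$ with the following properties (Klartag, 2014, Theorem 1 and the discussion preceding it):

- $\mathfrak m=e^{-\psi}dx$ is a probability measure, and $\nabla\psi$ pushes it to $\mu$;
- $H=\nabla^2\psi$ is positive definite and bounded;
- $\log\det H=-\psi+V(\nabla\psi)$.

For a polynomial $u$, integration by parts gives
$$\int\nabla\psi\;u(\nabla\psi)\,d\mathfrak m=\int H\,(\nabla u)(\nabla\psi)\,d\mathfrak m. \tag{4}$$
In particular $\int H\,d\mathfrak m=\Sigma$.

**Lemma 8.** *For every symmetric matrix $M$,*
$$\int\operatorname{tr}(MHMH)\,d\mathfrak m\le2\|\Sigma\|_{\rm op}^2\|M\|^2 .$$

*Proof.* In an eigenbasis of $M$, the integrand is $\sum_{i,j}M_{ii}M_{jj}H_{ij}^2$. Replacing $M$ by $|M|$ can only increase it. By continuity we may assume $M\succ0$.

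Write $H^{ab}$ for the entries of $H^{-1}$, use subscripts for derivatives, and sum over repeated indices. Differentiating the equation for $\log\det H$ once shows that
$$\mathcal Lu:=H^{ab}u_{ab}-V_a(\nabla\psi)u_a=e^\psi\,\partial_a\big(e^{-\psi}H^{ab}u_b\big).$$
So $\mathcal L$ is symmetric with respect to $\mathfrak m$ when one of the two functions has compact support. Differentiating twice gives
$$\mathcal LH=Q+H(\nabla^2V)H-H,\qquad Q_{ij}=\operatorname{tr}\big(H^{-1}(\partial_iH)H^{-1}(\partial_jH)\big).$$
Set $u=\frac12\operatorname{tr}(MHMH)$ and $J=H^{ab}\operatorname{tr}(M(\partial_aH)M(\partial_bH))\ge0$. Since $\nabla^2V\succeq0$,
$$\mathcal Lu=\operatorname{tr}(MHM\,\mathcal LH)+J\ge\operatorname{tr}(MHMQ)+J-2u.$$

The quantities $J$ and $\operatorname{tr}(MHMQ)$ are full tensor contractions. At a given point, we may evaluate them in linear coordinates where $M=I$ and $H=\operatorname{diag}(h_i)$. By the symmetry of $\psi_{ijk}$,
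$$\operatorname{tr}(MHMQ)-J=\frac13\sum_{i,j,k}\psi_{ijk}^2\,\frac{h_i^2+h_j^2+h_k^2-h_ih_j-h_jh_k-h_kh_i}{h_ih_jh_k}\ge0.$$
Thus $\mathcal Lu\ge2J-2u$.

To integrate this inequality we need a cutoff. The sublevel sets of $\psi$ are compact, and $\mathcal L\psi=d-\langle\nabla V(\nabla\psi),\nabla\psi\rangle$ is bounded. Therefore
$$\int_{\{\psi<2T\}}H^{ab}\psi_a\psi_b\,d\mathfrak m=\int(2T-\psi)_+\,\mathcal L\psi\,d\mathfrak m=O(T).$$
Let $\chi_T=\chi(\psi/T)$, where $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. The chain rule and the last display give $\int|\mathcal L\chi_T|\,d\mathfrak m=O(1/T)$. As $u$ is bounded,
$$\int\chi_T(2J-2u)\,d\mathfrak m\le\int u\,\mathcal L\chi_T\,d\mathfrak m\longrightarrow0.$$
Fatou's lemma yields $\int J\,d\mathfrak m\le\int u\,d\mathfrak m$.

Finally, apply the Brascamp–Lieb inequality $\operatorname{Var}_{\mathfrak m}f\le\int H^{ab}f_af_b\,d\mathfrak m$ to each entry of $M^{1/2}HM^{1/2}$, and sum:
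$$2\int u\,d\mathfrak m-\operatorname{tr}(M\Sigma M\Sigma)\le\int J\,d\mathfrak m\le\int u\,d\mathfrak m.$$
Hence $2\int u\,d\mathfrak m\le2\operatorname{tr}(M\Sigma M\Sigma)\le2\|\Sigma\|_{\rm op}^2\|M\|^2$. ∎

*Proof of Lemma 5.* For fixed $\tilde{\mathbb E}$, both sides are continuous in finitely many moments of $\mu$. Convolving with a small Gaussian and restricting to a large ball, we may assume that $\mu$ is regular.

Let $m$ be its mean, take $\psi$ for its centered translate, and write $x=m+\nabla\psi$. By (4), the following is an identity of polynomials in $\omega$:
$$\mathbb E_{\mu\otimes\mu}\langle z-z',F(z)-F(z')\rangle=2\,\mathbb E_\mu\langle W(X-m),F(z)\rangle=2\int\langle WHW^\top,\nabla F(z)\rangle\,d\mathfrak m. \tag{5}$$

By Lemma 8, the map
$$M\mapsto2\|\Sigma\|_{\rm op}^2\|M\|^2-\int\operatorname{tr}(MHMH)\,d\mathfrak m$$
is a nonnegative quadratic form on symmetric matrices. It is therefore a sum of squares of linear forms in $M$. Substituting $M=W^\top W$ gives a sum of squares in $W$, and the trace becomes $\|WHW^\top\|^2$. Also, $\|W\|^4-\|W^\top W\|^2$ is a sum of squares by Lagrange's identity. Hence
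$$\tilde{\mathbb E}\int\|WHW^\top\|^2d\mathfrak m\le2\|\Sigma\|_{\rm op}^2\,\tilde{\mathbb E}\|W\|^4\le2\|\Sigma\|_{\rm op}^2R^2.$$
Apply $\tilde{\mathbb E}$ to (5) and use Cauchy–Schwarz. ∎

### B.3 Proof of Proposition 6

**Step 1: solving the program.** The ball constraint bounds every moment of $\tilde{\mathbb E}$ by $R^D$. The left sides of (C1)–(C3) are linear in these moments. Their coefficients are polynomials of degree at most two in the moments of $\nu$ of order at most $2D$. By (2) and Chebyshev's inequality, the stated number of samples estimates all three left sides to within $\xi^2/4$, uniformly in $\tilde{\mathbb E}$.

Solve the empirical program with right sides $3\xi^2/4$. Evaluation at the given $\omega$ is feasible with slack $\xi^2/4$. Mixing it with a small multiple of the uniform distribution on the ball makes the semidefinite constraints strict. So the ellipsoid method finds a feasible $\tilde{\mathbb E}$ in the stated time. This $\tilde{\mathbb E}$ satisfies (C1)–(C3) for $\nu$ itself.

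**Step 2: each class collapses.** Give vectors of polynomials the semi-inner product $\langle P,P'\rangle_*=\tilde{\mathbb E}\langle P,P'\rangle$. Then $x\mapsto\varphi(x)$ is an embedding with computable distances. Put $\bar\varphi_i=\mathbb E_{\nu_i}\varphi$.

Let $T$ be the polynomial that is squared in (C2). We have $\tilde{\mathbb E}T^2\ge0$ for each pair $(x,x')$, and $\nu_i\le\nu/p$. Hence
$$|\tilde{\mathbb E}\,\mathbb E_{\nu_i\otimes\nu_i}T|\le\xi/p .$$
In the same way, (C1) gives $\tilde{\mathbb E}\,\mathbb E_{\nu_i}\|\nabla F(z)\|^2\le\xi^2/p$. Using Lemma 5, (3) and $\tilde{\mathbb E}r^2\ge0$, we obtain
$$\lambda\,\tilde{\mathbb E}\,\mathbb E_{\nu_i\otimes\nu_i}\|F(z)-F(z')\|^2\le4\sqrt2\,Rp^{-3/2}\xi+\xi/p.$$
For a polynomial vector $P$, the expression $\|U\|^2\|P\|^2-\|UP\|^2$ is a sum of squares. So $\|UP\|_*^2\le R\|P\|_*^2$ when $\deg P<D$. It follows that for every $i$,
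$$\mathbb E_{\nu_i}\|\varphi-\bar\varphi_i\|_*^2\le v:=Cp^{-6}\xi/\lambda. \tag{6}$$
Choose $c$ in the hypothesis so that $100v\le p/4$ and $2K^2\xi\le1/4$.

**Step 3: different classes stay apart.** Let $G=\mathbb E_\nu\varphi\varphi^\top$ and $\Gamma_{ij}=\sqrt{p_ip_j}\,\langle\bar\varphi_i,\bar\varphi_j\rangle_*$. For a unit vector $\alpha\in\mathbb R^K$, set
$$f(i)=\alpha_i/\sqrt{p_i},\qquad P=\mathbb E[f(Y)\varphi(X)].$$
Then $\mathbb Ef(Y)^2=1$ and $\alpha^\top\Gamma\alpha=\tilde{\mathbb E}\|P\|^2$.

The polynomial $\operatorname{tr}G-\|P\|^2=\mathbb E\|\varphi-f(Y)P\|^2$ is a sum of squares. So is its product with $\operatorname{tr}G+\|P\|^2$. Together with (C3), this gives
$$\tilde{\mathbb E}\|P\|^4\le\tilde{\mathbb E}(\operatorname{tr}G)^2\le4K^2.$$
By Cauchy–Schwarz and (C3),
$$0\le\tilde{\mathbb E}\,\mathbb E\big(f(Y)-\langle P,\varphi\rangle\big)^2=1-\tilde{\mathbb E}\|P\|^2+\tilde{\mathbb E}\,P^\top(G-I)P\le1-\alpha^\top\Gamma\alpha+2K\xi.$$
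Thus every eigenvalue of $\Gamma$ is at most $1+2K\xi$.

On the other hand, (6) and (C3) give $\operatorname{tr}\Gamma\ge\tilde{\mathbb E}\operatorname{tr}G-v\ge K-\sqrt K\xi-v$. The smallest of the $K$ eigenvalues is therefore at least $1-v-2K^2\xi\ge1/2$. Consequently, for $i\ne j$,
$$\|\bar\varphi_i-\bar\varphi_j\|_*^2\ge\tfrac12\big(1/p_i+1/p_j\big)\ge2. \tag{7}$$

**Step 4: rounding.** Call $(x,y)$ *good* if $\|\varphi(x)-\bar\varphi_y\|_*\le0.1$. By (6), the probability of not being good is at most $100v\le p/4$.

Draw $O(p^{-1}\log(K/\varepsilon))$ points, so that every class contributes a good one. For each drawn point, estimate to within $p/8$ the $\nu$-mass at embedded distance at most $0.2$ from it. Keep the point if the estimate is at least $p/2$.

All good points are kept. Every kept point is within $0.2$ of some good point, hence within $0.3$ of some $\bar\varphi_i$. By (7), two kept points are at distance at most $0.6$ if they share that center, and more than $0.8$ otherwise. A maximal $0.7$-separated subset of the kept points thus contains exactly one representative per class.

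Let $h$ assign each point to its nearest representative. It labels every good point correctly, up to one permutation. So $\operatorname{err}(h)\le100v$. ∎

### B.4 Proof of Theorem 3

We need a classical approximation fact and a tail estimate.

**Lemma 9.** *Let $s\in\{0,1\}$. Let $u\in C^s(\mathbb R^n)$ have derivatives of polynomial growth up to order $s$. For all $a,\zeta>0$ there is a polynomial $P$ with $|\partial^\alpha(u-P)(z)|\le\zeta e^{a\|z\|}$ for all $z$ and all $|\alpha|\le s$.*

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to consider functionals
$$\Lambda f=\sum_{|\alpha|\le s}\int\partial^\alpha f\;e^{-a\|z\|}\,d\sigma_\alpha,$$
with finite signed measures $\sigma_\alpha$, that vanish on polynomials. We must show $\Lambda u=0$.

The function $t\mapsto\Lambda(e^{i\langle t,\cdot\rangle})$ is analytic on $\{\|\operatorname{Im}t\|<a\}$. All its derivatives vanish at $0$, so it is identically zero. By Fourier inversion, $\Lambda$ vanishes on $C_c^\infty$. Truncating and mollifying $u$ gives $\Lambda u=0$. ∎

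**Lemma 10.** *Put $\kappa=\gamma\sqrt p/16$ and $A_0=4K/p^2$. For every $z\in\mathcal Z$,*
$$\mathbb P(g_z(X,Y)\le0)\le A_0\,\mathbb P(g_z(X,Y)\le\gamma/2)^{1+\kappa}.$$
*The same holds after any permutation of the labels.*

*Proof.* Let $q$ be the probability on the right. For $i\ne j$, let $\Phi(t)=\nu_i(z_i-z_j\le t)$. Then $\Phi(\gamma/2)\le q/p$. Since $\mathbb E_{\nu_i}(z_i-z_j)^2\le16/p$, we also have $\Phi(8/\sqrt p)\ge1/2$.

Now $\gamma/2=\kappa\cdot8/\sqrt p$, so log-concavity of $\Phi$ gives $\Phi(0)^{1-\kappa}\le2\Phi(\gamma/2)$. Hence $\Phi(0)\le\Phi(0)^{1-\kappa^2}\le(2q/p)^{1+\kappa}$. Sum over $j$ and average over $i$. ∎

We now treat the stages of Algorithm 1 in reverse order, which is the order in which the constants are chosen. We may assume $\varepsilon\le\eta_0$, with $\eta_0$ fixed in Step 3.

**Step 1: the certificate.** Choose $\tau\in(0,p/4]$ such that $A_0(2s)^{1+\kappa}<s$ for all $s\in(0,\tau]$. By (3), there is $b\ge1$, depending only on $K,p,\gamma$, such that
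$$(2b/\gamma)\,\mathbb P(2\|z(X)\|_\infty\ge b)\le\tau/4\qquad\text{for all }z\in\mathcal Z.$$
In Theorem 2, take $b_{kj}=b$ and $\theta=\gamma/(2b)$. Let $m=\mathbb P(g_z(X,h_z(X))\le\gamma/2)$ be the observable mass of low scores. Then
$$\eta/\theta\le(2b/\gamma)m+\tau/4. \tag{8}$$

Given the final $z\in\mathcal Z$, estimate $\eta/\theta$ and the cell masses to within $\tau/4$. Also compute an upper estimate $\bar m\in[m,m+\varepsilon/2]$. *Accept* if the estimate of $\eta/\theta$ is at most $3\tau/4$ and every estimated cell mass exceeds $2\tau$. On acceptance output $B=A_0(2\bar m)^{1+\kappa}$. Otherwise output $B=1$.

Suppose we accept. Theorem 2 gives $s:=\operatorname{err}(h_z)\le\tau$. Lemma 10, applied with the optimal permutation, gives $s\le A_0(m+s)^{1+\kappa}$. If $s>m$, this contradicts the choice of $\tau$. So $s\le m$, and therefore $s\le A_0(2m)^{1+\kappa}\le B$. This proves assertion 1.

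**Step 2: refinement.** Put $t=L_\gamma+\varepsilon/2$, and choose $z^*\in\mathcal Z$ with $\mathbb P(g_{z^*}(X,Y)<\gamma)\le t$. Suppose that, after relabeling, the current classifier satisfies $\mathbb P(h(X)\ne Y)\le s$, where $t\le s\le1/3$.

The loss $\ell_z(x,y)=(\gamma-g_z(x,y))_+$ is convex in $z$ and at most $1+2\|z(x)\|_\infty$. By empirical minimization over $\mathcal Z$, we find in polynomial time a $z$ that minimizes $\mathbb E\ell_z(X,h(X))$ to within $\varepsilon/2$.

By (3), an event of probability at most $s$ contributes at most $As\log(1/s)$ to any of these expected losses. Apply this to $\{h(X)\ne Y\}$, for both $z$ and $z^*$, and to $\{g_{z^*}(X,Y)<\gamma\}$. We get $\mathbb E\ell_z(X,Y)\le As\log(1/s)$. Markov's inequality then gives a constant $A_1=A_1(p,\gamma)$ with
$$m\le\mathbb P(g_z(X,Y)\le\gamma/2)\le A_1s\log(1/s). \tag{9}$$

Write $q_s=A_1s\log(1/s)+s$. Since $\kappa>0$, there is $s_0\in(0,\tau]$ such that for all $s\le s_0$,
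$$A_0(2q_s)^{1+\kappa}\le s/2,\qquad(2b/\gamma)q_s\le\tau/4.$$
If $s\le s_0$, then (9) and Lemma 10 show that $h_z$ has error at most $s/2$. So each round replaces $s$ by $\max(s/2,t)$.

Assume $t\le s_0$ and that the initial error is at most $s_0$. After $O(\log(1/\varepsilon))$ rounds we reach $s=t$, and we run one more round. For the resulting $z$, (8) and (9) give $\eta/\theta\le\tau/2$, and all cells have mass at least $p-\tau\ge3\tau$. So Step 1 accepts. Moreover $\bar m\le q_t$, and hence $B\le t\le L_\gamma+\varepsilon$.

**Step 3: initialization.** Set
$$\lambda=\gamma/2,\qquad\xi=c\lambda p^7s_0,\qquad\eta_0=\min\Big\{\frac{s_0}2,\ \frac{\gamma^2\xi^2}{64K}\Big\}.$$
Assume $L_\gamma\le\eta_0$, so that $t\le2\eta_0\le s_0$. For small $c$, Proposition 6 gives initial error at most $s_0$, provided we exhibit a feasible point.

Let $\Pi$ be the Euclidean projection onto the probability simplex in $\mathbb R^K$. It satisfies $\langle u-u',\Pi u-\Pi u'\rangle\ge\|\Pi u-\Pi u'\|^2$. Also, $\Pi u=\mathbf e_k$ whenever $u_k-u_j\ge1$ for all $j\ne k$.

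Let $Z$ have a smooth density supported in $[-\gamma/4,\gamma/4]^K$, and define
$$F^*(u)=\mathbb E\,\Pi\big((u+Z)/\lambda\big).$$
This map is smooth and $(1/\lambda)$-Lipschitz. Wherever $u_k-\max_{j\ne k}u_j\ge\gamma$, it equals $\mathbf e_k$ and its Jacobian vanishes. By Jensen's inequality,
$$r^*(u,u')=\Big(\langle u-u',F^*(u)-F^*(u')\rangle-\lambda\|F^*(u)-F^*(u')\|^2\Big)^{1/2}$$
is well defined. It is continuous and has polynomial growth.

With $(F^*,r^*)$ and the alignment $z^*$, the left side of (C2) is zero. Moreover,
$$\mathbb E\|\nabla F^*(z^*)\|^2\le4Kt/\gamma^2\le\xi^2/8,\qquad\mathbb E\,F^*(z^*)F^*(z^*)^\top\succeq(p-t)I\succeq\tfrac34pI.$$

Apply Lemma 9 to $F^*$ with $s=1$ and to $r^*$ with $s=0$. Use the exponent $a/8$, where $a$ is the constant in (3). By (3), the resulting changes in these three quantities tend to zero with $\zeta$, uniformly in $d$, $\nu$ and $z^*$. We can thus fix rational polynomials $F,r$, depending only on $K,p,\gamma$, such that at $z^*$ the left sides of (C1) and (C2) are at most $\xi^2/4$ and $\mathbb EFF^\top\succeq(p/2)I$.

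Take $U=(\mathbb EFF^\top)^{-1/2}$. Then the left side of (C3) is zero, and $\|\omega\|^2\le2K+2K/p\le R$. This is the required feasible point, which proves assertion 2.

The degree $D$ depends only on $K,p,\gamma$, so the running time is as claimed. ∎

### B.5 Proof of Theorem 4

We may assume $\varepsilon\le p/4$.

**The certificate.** Apply Theorem 2 to the final $z$, with $b_{kj}=3/2$ and $\theta=1/3$. Compute $\bar\eta\in[\eta,\eta+\varepsilon/6]$, and lower estimates of the cell masses accurate to $p/4$. Output $B=3\bar\eta$ if all these lower estimates exceed $3\bar\eta$, and $B=1$ otherwise. In either case $\operatorname{err}(h_z)\le B$.

From now on assume $\delta\le cp^{17}$.

**Initialization.** Take $F_k(u)=3u_k^2-2u_k^3$, $r=0$ and $\lambda=1$, so that $D=8$. Take $\xi=c'p^8$ for a small universal $c'$.

Let $z^*$ attain $\delta$. It is the $L^2$ projection of $\mathbf e_Y$ onto affine maps, so $z^*\in\mathcal Z$. Put $\rho=z^*(X)-\mathbf e_Y$. Within each class, the coordinates of $\rho$ are log-concave. By (2) and Minkowski's inequality,
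$$(\mathbb E\|\rho\|^q)^{1/q}\le Cq\sqrt{\delta/p}\qquad(q\ge2).$$
From the formula for $F$,
$$\|\nabla F(z^*)\|+\|F(z^*)-\mathbf e_Y\|+\|z^*-F(z^*)\|\le C(\|\rho\|+\|\rho\|^3).$$
The polynomial that is squared in (C2) equals
$$\big\langle(z-F(z))-(z'-F(z')),\,F(z)-F(z')\big\rangle.$$
So at $z^*$, the left sides of (C1) and (C2) are at most $C\delta/p\le\xi^2/4$.

For every unit vector $\alpha$,
$$\|\langle\alpha,F(z^*)\rangle\|_{L^2}\ge\sqrt p-C\sqrt{\delta/p}\ge\sqrt{p/2}.$$
Choose $U=(\mathbb EFF^\top)^{-1/2}$ as before. Proposition 6 now gives a classifier with error at most $Cc'p^2$, in time $(d/(p\varepsilon))^C$.

**Refinement.** Suppose that after relabeling $\mathbb P(h(X)\ne Y)\le q$. Regress $\mathbf e_{h(X)}$ on $(X,1)$, obtaining $z$ within squared $L^2$ distance $\varepsilon'$ of the population solution. Pythagoras' theorem and the contractivity of projections give
$$\mathbb E\|z-\mathbf e_Y\|^2=\delta+\mathbb E\|z-z^*\|^2\le\delta+4q+2\varepsilon'. \tag{10}$$
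Conversely, suppose $\mathbb E\|z-\mathbf e_Y\|^2\le s$. Applying (2) within each class gives
$$\max\{\mathbb P(h_z(X)\ne Y),\,\eta\}\le\mathbb P(\|z-\mathbf e_Y\|_\infty\ge1/4)\le2K\exp\big(-c\sqrt{p/s}\big). \tag{11}$$

The right side of (11) is at most $Cs^4/p^5$. It is therefore at most $s/8$ when $s\le c_1p^2$, for a small universal $c_1$. Choose $\varepsilon'=c'p^2/\log^2(K/\varepsilon)$. With $c'$ and $c$ small enough, the first regression has loss at most $c_1p^2$, and all later ones stay in this range. By (10) and (11), each round replaces $s$ by at most $\delta+2\varepsilon'+s/2$.

After $O(\log(1/\varepsilon'))$ rounds, $s\le2\delta+5\varepsilon'\le\max(4\delta,10\varepsilon')$. By (11),
$$\eta\le2K\exp\big(-c\sqrt{p/\delta}\big)+\varepsilon/6,$$
and the same bound holds for the error of $h_z$. In particular $3\bar\eta\le p/2$, and every cell has mass at least $5p/6$. The certificate is therefore accepted, and $B\le6K\exp(-c\sqrt{p/\delta})+\varepsilon$. ∎

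### B.6 Proof of Corollary 7

Index the cells so that $\mathbb P(h(X)\ne Y)\le B$. Let $E=\{Y=i\}$ and $E'=\{h(X)=i\}$. Then $\mathbb P(E')\ge p/2$, and
$$\mathbb E\Big(\frac{\mathbf 1_E}{\mathbb P(E)}-\frac{\mathbf 1_{E'}}{\mathbb P(E')}\Big)^2=\frac{\mathbb P(E\triangle E')}{\mathbb P(E)\,\mathbb P(E')}\le\frac{2B}{p^2}.$$
By Cauchy–Schwarz, each entry of the observable cost matrix is within $\sigma\sqrt{2B}/p$ of the corresponding entry of $\mathsf C$. The cost of every assignment thus changes by less than $\alpha/2$. So the identity remains the unique optimal assignment. ∎
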